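\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of Linear Convergence for the Inertial\\ Proximal Incremental Aggregated Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Zhang, Peng, Zhang and Zhu that the inertial proximal incremental aggregated gradient (iPIAG) method converges linearly under quadratic growth. The proof consists of one descent inequality and one weighted sum. It covers all the original step sizes and inertial parameters, and gives the same rate $\rho$. The original bound $\rho^k\mathbf C$ has an off-by-one error in the exponent. We prove the bound $\frac12\rho^{k-1}\mathbf C$, which implies the original one whenever $\rho\ge\frac12$, and we show by an example that the original one can fail for smaller $\rho$. The original bound on the distance to the solution set is proved without restriction.

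\medskip\noindent\textbf{Keywords:} incremental aggregated gradient, inertia, bounded delay, quadratic growth, linear convergence.
\end{abstract}

\section{Introduction}
The subject of this note is the problem
\begin{equation}\label{prob}
\min_{x\in\mathbb R^d}\ \Phi(x):=\sum_{n=1}^N f_n(x)+h(x),
\end{equation}
with smooth convex losses $f_n$ and a convex regularizer $h$ that need not be smooth. The lasso and regularized logistic regression are of this form.

\subsection{The PIAG Method}
The proximal incremental aggregated gradient (PIAG) method is the proximal gradient method with the gradient of the smooth part replaced by
\begin{equation}\label{agg}
g_k=\sum_{n=1}^N\nabla f_n(x_{k-\tau_k^n}).
\end{equation}
Here $\tau_k^n$ is the age of the stored gradient of $f_n$ at iteration $k$. Such ages arise when the gradients are refreshed in turn, or are supplied by asynchronous workers.

For strongly convex problems, linear rates were obtained in \cite{GOP} for $h=0$ and in \cite{AFJ,VGO} for general $h$. H.~Zhang \cite{Z} replaced strong convexity by quadratic growth, and \cite{ZDGP} treats Bregman distances. Feyzmahdavian and Johansson \cite{FJ} later sharpened the underlying sequence estimates and allowed larger steps. Lyapunov functions that carry a window of past steps or gradients are used in \cite{SSLL} and in the recent short analysis \cite{ZHM}. These later analyses concern iterations without inertia.

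Zhang, Peng, Zhang and Zhu \cite{ZPZZ} added a heavy-ball term and a Nesterov-like extrapolation to PIAG, and called the result iPIAG. Their main theorem \cite[Theorem~1]{ZPZZ} states that, for $k\ge1$,
\begin{equation}\label{orig}
\Psi(z_k)\le\rho^k\mathbf C,\qquad
\Phi(z_k)-\Phi^*\le\rho^k\mathbf C,\qquad
d^2(z_k,\mathcal X)\le\frac{2\alpha}{1-\eta_1}\rho^k\mathbf C .
\end{equation}
The Lyapunov function $\Psi$, the rate $\rho<1$ and the constant $\mathbf C$ are defined in Section~\ref{sec:conv}. Their proof uses a lemma on two-term recursions, three separate estimates to eliminate the extrapolated point, and a distinction between zero and positive delay. We know of no simpler proof of this theorem.\footnote{All our comments refer to the arXiv text \cite{ZPZZ}. We have not been able to consult the later journal article \cite{ZPZ}.}

\subsection{Our Work and Contributions}
\begin{itemize}
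\item \emph{A shorter proof.} We expand the squared distance around the last proximal point, rather than around an extrapolated point. Both inertial terms then enter linearly, and a single use of Young's inequality absorbs them. The remaining error is a combination of recent squared steps, which disappears after summation. No auxiliary sequence lemma and no case distinction is needed.
\item \emph{A corrected and sharper bound.} Under exactly the hypotheses of \cite{ZPZZ}, we prove
\[
\Psi(z_k)\le\min\bigl\{\rho^k\Psi(z_0),\ \tfrac12\rho^{k-1}\mathbf C\bigr\}.
\]
The argument of \cite{ZPZZ} yields $\rho^{k-1}\mathbf C$, since its Lemma~2 has exponent $k-1$. We obtain the third bound in \eqref{orig} for all parameters, and the first two whenever $\rho\ge\frac12$. Some such restriction is necessary, because the first two bounds are false in general.
\end{itemize}

Several ingredients come from earlier work. The estimate for delayed gradients and the summation with weights $\rho^{-k}$ are those of Aytekin, Feyzmahdavian and Johansson \cite{AFJ}. The combination of function gap and squared distance in $\Psi$ is from \cite{Z}. Young's inequality is applied to the heavy-ball term already in \cite{ZPZZ}. What we add is the joint treatment of the two inertial terms, made possible by the comparison \eqref{compare} below, and the use of two starting indices in the sum.

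Section~\ref{sec:alg} recalls the method, Section~\ref{sec:conv} contains the proof, and Section~\ref{sec:ex} gives the counterexample.

\subsection*{Notations}
The norm is Euclidean. We write $\mathcal X$ for the set of minimizers of \eqref{prob}, assumed nonempty, $\Phi^*$ for the minimum value, and $d(x,\mathcal X)$ for the distance from $x$ to $\mathcal X$.

\section{The Inertial Proximal Incremental Aggregated Gradient Method}\label{sec:alg}
Fix a step size $\alpha>0$, inertial parameters $\eta_1,\eta_2\in[0,1]$ and a starting point $z_0$, and put $x_j=z_j=z_0$ for $j\le0$. With $g_k$ given by \eqref{agg}, the method computes, for $k\ge0$,
\begin{equation}\tag{iPIAG}
\begin{aligned}
y_{k+1}&=x_k+\eta_1(x_k-x_{k-1}),\\
z_{k+1}&=\arg\min_z\Bigl\{h(z)+\frac1{2\alpha}\|z-(y_{k+1}-\alpha g_k)\|^2\Bigr\},\\
x_{k+1}&=z_{k+1}+\eta_2(z_{k+1}-z_k).
\end{aligned}
\end{equation}
We assume $h(z_0)<\infty$, since otherwise $\Psi(z_0)=\mathbf C=\infty$ and there is nothing to prove. We abbreviate
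\[
\eta=\eta_1+\eta_2,\qquad s_k=z_k-z_{k-1},\qquad w_k=\|s_k\|^2,\qquad d_k=d(z_k,\mathcal X).
\]
Thus $x_j=z_j+\eta_2s_j$ for every integer $j$, and $w_j=0$ for $j\le0$.

\section{Linear Convergence of the iPIAG Method}\label{sec:conv}
\subsection{Assumptions}
\begin{assumption}\label{A1}
Every $f_n$ is convex and has an $L_n$-Lipschitz gradient. We set $L=\sum_nL_n$.
\end{assumption}
\begin{assumption}
The function $h:\mathbb R^d\to(-\infty,\infty]$ is proper, closed and convex.
\end{assumption}
\begin{assumption}
The delays are integers with $0\le\tau_k^n\le\tau$, for a fixed integer $\tau\ge0$.
\end{assumption}
\begin{assumption}\label{A4}
For some $\beta>0$ and all $x$, we have $\Phi(x)-\Phi^*\ge\frac\beta2d^2(x,\mathcal X)$.
\end{assumption}
These are the assumptions of \cite{ZPZZ}, except that we do not need $h$ to be subdifferentiable on its whole domain. The Lyapunov function and the rate are also the same:
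\[
\Psi(x)=\Phi(x)-\Phi^*+\frac{1-\eta_1}{2\alpha}d^2(x,\mathcal X),\qquad
\rho=\frac{1+\eta_2}{1+\alpha\beta-\eta_1}.
\]

\subsection{Key Lemma and Main Result}
\subsubsection{Key Lemma}
\begin{lemma}\label{lem}
Let Assumptions \ref{A1}--\ref{A4} hold, let $\eta\le\min\{1,\alpha\beta\}$, and put $V_k=2\alpha\Psi(z_k)/(1+\eta_2)$. Then, for $k\ge0$,
\begin{equation}\label{step}
d_k^2\le\rho V_k\qquad\text{and}\qquad V_{k+1}+w_{k+1}\le\rho V_k+R_k,
\end{equation}
where
\[
R_k=\eta_2w_k+5\eta_1(w_k+w_{k-1})+\alpha L(\tau+2)\sum_{i=0}^{\tau+1}w_{k+1-i}.
\]
\end{lemma}

\begin{proof}
Let $G_k=2\alpha(\Phi(z_k)-\Phi^*)$, so that $(1+\eta_2)V_k=G_k+(1-\eta_1)d_k^2$. Quadratic growth says that $G_k\ge\alpha\beta d_k^2$. This gives $d_k^2\le\rho V_k$, and also
\begin{equation}\label{compare}
G_k+(1-\eta)d_k^2-V_k=\frac{\eta_2}{1+\eta_2}\,(G_k-\eta d_k^2)\ge0 .
\end{equation}

Write $z=z_{k+1}$, and let $p$ be the point of the closed convex set $\mathcal X$ nearest to $z_k$. Smoothness and convexity of $f_n$ at $x_j$, with $j=k-\tau_k^n$, and the optimality condition for $z$ give, respectively,
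\begin{align*}
f_n(z)-f_n(p)&\le\langle\nabla f_n(x_j),z-p\rangle+\tfrac{L_n}2\|z-x_j\|^2,\\
h(z)-h(p)&\le\langle\alpha^{-1}(y_{k+1}-z)-g_k,\,z-p\rangle .
\end{align*}
When we add these inequalities, the gradients cancel:
\begin{equation}\label{basic}
G_{k+1}\le2\langle y_{k+1}-z,z-p\rangle+\alpha\sum_{n=1}^NL_n\|z-x_{k-\tau_k^n}\|^2 .
\end{equation}
Now $y_{k+1}-z=-s_{k+1}+\eta_2s_k+\eta_1(x_k-x_{k-1})$. For the first summand we use the identity $-2\langle s_{k+1},z-p\rangle=d_k^2-w_{k+1}-\|z-p\|^2$. For the other two we use $2\langle u,z-p\rangle\le\|u\|^2+\|z-p\|^2$. Since $\eta\le1$ and $\|z-p\|\ge d_{k+1}$, inequality \eqref{basic} becomes
\[
G_{k+1}+(1-\eta)d_{k+1}^2+w_{k+1}\le d_k^2+\eta_2w_k+\eta_1\|x_k-x_{k-1}\|^2+\alpha\sum_{n=1}^NL_n\|z-x_{k-\tau_k^n}\|^2 .
\]
The left side is at least $V_{k+1}+w_{k+1}$, by \eqref{compare}. The right side is at most $\rho V_k+R_k$, because $d_k^2\le\rho V_k$ and, by the Cauchy--Schwarz inequality and $\eta_2\le1$,
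\begin{align*}
\|x_k-x_{k-1}\|^2&=\|(1+\eta_2)s_k-\eta_2s_{k-1}\|^2\le5(w_k+w_{k-1}),\\
\|z-x_j\|^2&=\|s_{k+1}+\dots+s_{j+1}-\eta_2s_j\|^2\le(\tau+2)\sum_{i=0}^{\tau+1}w_{k+1-i}
\qquad(k-\tau\le j\le k).\qedhere
\end{align*}
\end{proof}

\subsubsection{Main Result}
The hypotheses and the constant $\mathbf C$ below are those of \cite[Theorem~1]{ZPZZ}.

\begin{theorem}\label{thm}
Let Assumptions \ref{A1}--\ref{A4} hold. Take $C_1\in[0,\frac12)$, put $W=\beta/(16C_1\beta+2L(\tau+2))$, and let
\begin{gather*}
0<\alpha\le\alpha_0:=\frac{(W+1)^{1/(\tau+3)}-1}{\beta},\qquad \eta_1=\min\{C_1\alpha\beta,1\},\\
0\le\eta_2\le\min\Bigl\{\frac{\alpha\beta}2,\ \frac1{1+\alpha\beta-\eta_1}\Bigl(\frac14-\frac{\alpha L(\tau+2)+8\eta_1}{2\alpha\beta}\bigl((1+\alpha\beta)^{\tau+3}-1\bigr)\Bigr)\Bigr\}.
\end{gather*}
Set $\mathbf C=\Psi(z_1)+\rho\Psi(z_0)+\frac1{4\alpha}\|z_1-z_0\|^2$. Then $\rho<1$ and, for all $k\ge1$,
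\begin{equation}\label{main}
\Psi(z_k)\le\min\bigl\{\rho^k\Psi(z_0),\ \tfrac12\rho^{k-1}\mathbf C\bigr\}.
\end{equation}
Consequently:
\begin{enumerate}
\item[(i)] $\Phi(z_k)-\Phi^*\le\Psi(z_k)\le\frac12\rho^{k-1}\mathbf C$, and this is at most $\rho^k\mathbf C$ if $\rho\ge\frac12$;
\item[(ii)] $d^2(z_k,\mathcal X)\le\alpha\rho^k\mathbf C\le\frac{2\alpha}{1-\eta_1}\rho^k\mathbf C$.
\end{enumerate}
\end{theorem}

\begin{proof}
We have $\eta_1<\alpha\beta/2$ and $\eta_2\le\alpha\beta/2$, so $\eta<\alpha\beta$ and $\rho<1$. Let $\gamma$ be the number obtained from $R_k$ by replacing each $w_{k+1-i}$ with $\rho^{-i}$:
\[
\gamma=\eta_2\rho^{-1}+5\eta_1(\rho^{-1}+\rho^{-2})+\alpha L(\tau+2)\sum_{i=0}^{\tau+1}\rho^{-i}.
\]
Since $\rho^{-1}\le1+\alpha\beta-\eta_1\le1+\alpha\beta$,
\[
\gamma\le(1+\alpha\beta-\eta_1)\eta_2+\bigl(5\eta_1+\alpha L(\tau+2)\bigr)\sum_{i=0}^{\tau+2}(1+\alpha\beta)^i\le\frac12 ,
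\]
where the last step follows from the second upper bound on $\eta_2$ by summing the geometric series. In particular $\eta\le\gamma\le\frac12$, so Lemma~\ref{lem} applies.

Fix $K\ge1$ and let $A=\sum_{j=1}^K\rho^{-j}w_j$. Shifting the index gives $\sum_{k=0}^{K-1}\rho^{-k-1}w_{k+1-i}\le\rho^{-i}A$ for every $i\ge0$. Hence
\[
\sum_{k=0}^{K-1}\rho^{-k-1}R_k\le\gamma A\le\tfrac12A .
\]
Multiply the recursion in \eqref{step} by $\rho^{-k-1}$. Sum it first over $0\le k<K$, and then over $1\le k<K$, the second time discarding $w_{k+1}$ on the left. The two sums telescope to
\[
\rho^{-K}V_K\le V_0-\tfrac12A
\qquad\text{and}\qquad
\rho^{-K}V_K\le\rho^{-1}V_1+\tfrac12A .
\]
The first inequality gives $\Psi(z_K)\le\rho^K\Psi(z_0)$. The average of the two gives
\[
\Psi(z_K)\le\tfrac12\rho^{K-1}\bigl(\Psi(z_1)+\rho\Psi(z_0)\bigr)\le\tfrac12\rho^{K-1}\mathbf C .
\]
This proves \eqref{main} and (i). For (ii), note that $d_k^2\le\rho V_k\le2\alpha\rho\Psi(z_k)\le\alpha\rho^k\mathbf C$.
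\end{proof}

\begin{remark}
The condition $\rho\ge\frac12$ in (i) is mild. Since $\rho\ge1/(1+\alpha\beta)$, it holds if $\alpha\beta\le1$, and so for every admissible $\alpha$ if $W\le2^{\tau+3}-1$. As $W\le\beta/(4L)$, all three bounds in \eqref{orig} therefore hold as stated whenever $\beta\le28L$. This includes the usual situation $\beta\le L$.
\end{remark}

\begin{remark}
The proof uses only that $\eta<\alpha\beta$ and $\gamma\le\frac12$. The condition $\alpha\le\alpha_0$ serves to make the range of $\eta_2$ nonempty. For the bound $\Psi(z_k)\le\rho^k\Psi(z_0)$ alone, it is enough that $\eta<\alpha\beta$ and $\gamma\le1$.
\end{remark}

\section{A Numerical Example}\label{sec:ex}
We show that the first two bounds in \eqref{orig} can fail, and that the factor $\frac12$ in \eqref{main} cannot be reduced. Take $d=N=1$, $\tau=0$ and
\[
f_1(x)=\tfrac L2\min\{x,0\}^2,\qquad L=\tfrac1{248},\qquad h(x)=\max\{|x|,x^2\}.
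\]
Then $\mathcal X=\{0\}$ and $\Phi^*=0$, and Assumptions \ref{A1}--\ref{A4} hold with $\beta=2$. With $C_1=0$ we get $W=124$ and $\alpha_0=2$. Thus every $\alpha\in(0,2]$ is admissible with $\eta_1=\eta_2=0$, and $\rho=1/(1+2\alpha)$.

Start from $z_0=1+\alpha$. Then $g_0=0$ and $(z_0-1)/\alpha=1\in[1,2]=\partial h(1)$, so $z_1=1$. For $x\ge1$ we have $2\alpha\Psi(x)=(1+2\alpha)x^2$. Therefore
\[
2\alpha\Psi(z_1)=1+2\alpha,\qquad
2\alpha\mathbf C=(1+2\alpha)+(1+\alpha)^2+\tfrac12\alpha^2=2+4\alpha+\tfrac32\alpha^2 .
\]
At $\alpha=2$ this gives
\[
\rho\,\mathbf C=\tfrac45\;<\;\Phi(z_1)-\Phi^*=1\;<\;\Psi(z_1)=\tfrac54,
\]
which contradicts the first two bounds in \eqref{orig} at $k=1$.

More generally, $\Psi(z_1)>\rho\mathbf C$ exactly when $\alpha^2>\frac25$, which includes $\rho=0.44$. So the threshold $\frac12$ in Theorem~\ref{thm}(i) cannot be lowered to $0.44$; we do not determine its exact value. Finally, $\Psi(z_1)/\mathbf C\to\frac12$ as $\alpha\to0$, so the factor $\frac12$ in \eqref{main} is the best possible.

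\section{Conclusion}
Linear convergence of iPIAG follows from the one-step inequality \eqref{step} and a telescoping sum, on the whole parameter range of \cite{ZPZZ} and at the same rate. Delay and inertia are controlled together by the single number $\gamma$. The argument also gives the bound $\rho^k\Psi(z_0)$, and it replaces $\rho^k\mathbf C$, which can fail, by $\frac12\rho^{k-1}\mathbf C$, which always holds.

\begin{thebibliography}{10}
\bibitem{AFJ} A. Aytekin, H. R. Feyzmahdavian and M. Johansson. Analysis and implementation of an asynchronous optimization algorithm for the parameter server. arXiv:1610.05507, 2016.

\bibitem{FJ} H. R. Feyzmahdavian and M. Johansson. Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees. arXiv:2109.04522, 2021.

\bibitem{GOP} M. G\"urb\"uzbalaban, A. Ozdaglar and P. A. Parrilo. On the convergence rate of incremental aggregated gradient algorithms. \emph{SIAM J. Optim.} 27(2):1035--1048, 2017.

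\bibitem{SSLL} T. Sun, Y. Sun, D. Li and Q. Liao. General proximal incremental aggregated gradient algorithms: better and novel results under general scheme. \emph{NeurIPS}, 2019. arXiv:1910.05093.

\bibitem{VGO} N. D. Vanli, M. G\"urb\"uzbalaban and A. Ozdaglar. Global convergence rate of proximal incremental aggregated gradient methods. arXiv:1608.01713, 2016.

\bibitem{Z} H. Zhang. Linear convergence of the proximal incremental aggregated gradient method under quadratic growth condition. arXiv:1702.08166, 2017.

\bibitem{ZDGP} H. Zhang, Y.-H. Dai, L. Guo and W. Peng. Proximal-like incremental aggregated gradient method with linear convergence under Bregman distance growth conditions. arXiv:1711.01136, 2017.

\bibitem{ZPZ} X. Zhang, W. Peng and H. Zhang. Inertial proximal incremental aggregated gradient method with linear convergence guarantees. \emph{Math. Methods Oper. Res.}, 2022.

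\bibitem{ZPZZ} X. Zhang, W. Peng, H. Zhang and W. Zhu. Inertial proximal incremental aggregated gradient method. arXiv:1712.00984, 2017.

\bibitem{ZHM} F. Zhu, R. W. Heath Jr. and A. Mitra. A short and unified convergence analysis of the SAG, SAGA, and IAG algorithms. arXiv:2602.05304, 2026.
\end{thebibliography}

\end{document}
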